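\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\rlr}{\rho_{\mathrm{LR}}}
\newcommand{\rcv}{\rho_{\mathrm{CV}}}

\begin{document}

\title{\huge The Price of Packet Errors in Federated Learning over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far packet errors can raise the training loss of federated learning (FL) above its minimum. In the model of Chen \emph{et al.}, a base station (BS) averages the local models that it decodes correctly, and radio resources are chosen to minimize an upper bound on the loss. We define the price of packet errors as the largest ratio of the limiting expected loss to the minimum loss, over all data sets with a given global smoothness constant. No bound on heterogeneity, dimension, or condition number is imposed. First, a necessary and sufficient condition for a finite price is derived. Then, the price for linear regression is determined exactly in the limit of many users, and to first order in the error rates for any fixed number of users. With the standard learning rate and error rates of at most $1/3$, the large-network price is $1+q_{\max}/(1-2\bar q)$, where $q_{\max}$ is the largest error rate and $\bar q$ is the data-weighted average. With a common error rate $q<1/2$, the large-network price over all nonnegative convex losses is exactly $(1-q)/(1-2q)$. Finally, polynomial-time algorithms for power control and resource block (RB) allocation are shown to minimize the regression price itself in both regimes, to any prescribed accuracy. Minimizing $\bar q$, the usual design rule, can be worse by an unbounded factor.
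\end{abstract}

\section{Introduction}
In federated learning (FL) over a cellular uplink, some local models are lost at every learning step. Chen \emph{et al.} \cite{chen} proposed a framework in which the base station (BS) discards the corrupted packets and averages the others in proportion to the users' data sizes. They posed the problem of choosing users, transmit powers, and resource blocks (RBs) to minimize the training loss. They then proved that the limiting optimality gap is at most
\begin{equation}\label{eq:chen}
\frac{2\zeta_1\bar q}{\mu(1-4\zeta_2\bar q)}\qquad\text{if }4\zeta_2\bar q<1.
\end{equation}
Here $\bar q$ is the data-weighted average packet error rate, $\mu$ is the strong convexity constant of the global loss $F$, and every sample gradient is assumed to have squared norm at most $\zeta_1+\zeta_2\|\nabla F\|^2$. Minimizing \eqref{eq:chen} amounts to minimizing $\bar q$, which is achieved by full power and one run of the Hungarian algorithm.

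The constants $\mu$, $\zeta_1$, and $\zeta_2$ depend on data that the BS never sees, and an upper bound need not rank two designs correctly. We therefore ask a question about the network alone: \emph{by what factor can its packet errors multiply the training loss, whatever the data, and which design minimizes this factor?}

\subsection{Related Works}
Many works design wireless FL systems through convergence bounds or related proxies. The authors in \cite{li} used a weighted sum of packet success rates to learn power policies. The work in \cite{salehi} reweighted the received models by their success probabilities. In \cite{fedtoe}, unequal outage probabilities were shown to bias the solution, and resources were allocated to equalize them. The work in \cite{fedcote} reduced this bias through client selection, while \cite{abrar} optimized a bias--variance bound by successive convex approximation. These works do not compare the resulting loss with that of the best design. The author in \cite{morishita} proved that a bias floor caused by incorrect aggregation weights has the right order, in terms of heterogeneity and strong convexity constants.

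Sharper results are known for stochastic gradient descent (SGD). The authors in \cite{mulayoff} found the mean-square stability threshold and limiting covariance of uniformly sampled mini-batch SGD on a given quadratic problem, as functions of all the sample Hessians. The work in \cite{cortild} treated unbiased SGD for all step sizes below $2/L$, with bounds that are optimized for the transient term. In \cite{grimmer}, the exact worst case was found for zero-mean noise of uniformly bounded variance. Bounds proportional to the minimum loss go back to online learning \cite{clw,sst}. In the model of \cite{chen}, however, the update is biased, its variance is unbounded, and its step size is random. For the bias alone, a sharp ratio is classical: least squares with deterministic weights in $[a,b]$ loses at most the Kantorovich factor $(a+b)^2/(4ab)$; see, e.g., \cite{tukey}. This factor is the small-learning-rate limit of our formula.

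\subsection{Contributions}
The main contribution of this paper is a sharp characterization of the worst-case loss ratio, which we call the price of packet errors. We know of no earlier determination of this ratio, or of an allocation rule for the model of \cite{chen} with a guarantee relative to the best achievable worst-case loss. The results are as follows.
\begin{itemize}
\item We give a necessary and sufficient condition for a finite price. In a large network with learning rate $1/L$, the threshold is $\bar q=1/2$, however heterogeneous the data are.
\item For linear regression, we bound the price of every stable network from both sides. The bounds agree to first order at small error rates. They also agree in the limit of many users, where they yield a closed form.
\item For general nonnegative convex losses in large networks, we determine the price exactly when the error rates are equal. For unequal rates, we determine its excess over one within a factor of two.
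\item We minimize the regression price over powers and RB allocations in both regimes, using a polynomial number of runs of the Hungarian algorithm.
\end{itemize}

Section II describes the model. Section III analyzes the price, and Section IV minimizes it. Section V gives examples, and Section VI concludes the paper. The longer proofs are in the Appendix.

\section{System Model and Problem Formulation}
We use the model of \cite{chen}, with one BS, $U\ge2$ users, and $R$ RBs.

\subsection{Machine Learning Model}
User $i$ holds $K_i$ samples. Let $K=\sum_iK_i$, $k_i=K_i/K$, and
\[
F_i(\bs g)=\frac1K\sum_{j=1}^{K_i}f(\bs g,\bs x_{ij},y_{ij}),\qquad F=\sum_{i=1}^UF_i,\qquad F^*=F(\bs g^*)=\min F.
\]
A \emph{convex task} is a family of nonnegative, convex, twice continuously differentiable functions $F_i$, in any dimension, such that $\mu\bs I\preceq\nabla^2F\preceq L\bs I$ for some $\mu>0$. The constant $L$ is given, whereas $\mu$ may be arbitrarily small. A \emph{regression task} is a convex task with $F_i(\bs g)=\frac12\|\bs X_i\bs g-\bs y_i\|^2$. Compared with \cite{chen}, we require convex and nonnegative local losses, and we drop the constants $\zeta_1,\zeta_2$.

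\subsection{Transmission Model}
A \emph{design} assigns distinct RBs to the selected users and fixes their powers for the whole training process. If user $i$ transmits on RB $n$ with power $P_i$, its packet arrives correctly with probability
\[
p_i=1-q_i=\E_{h_i}\exp\!\left(-\frac{m_0I_n}{P_ih_i}\right).
\]
Here $m_0$ is the waterfall threshold, $I_n$ is the interference-plus-noise power, and $h_i=o_id_i^{-2}$ is the gain at distance $d_i$, with identically distributed fading variables $o_i$. An unselected user has $p_i=0$ and $q_i=1$.

The success probability and the energy consumption increase with $P_i$, and the delay decreases \cite{chen}. Hence, the delay, energy, and peak power constraints confine $p_i$ to an interval $[\ell_{i,n},u_{i,n}]\subset(0,1)$, or they exclude the pair $(i,n)$. By \emph{full power} we mean $p_i=u_{i,n}$. Our theorems use the channel only through these intervals.

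\subsection{Problem Formulation}
Let $C_i\in\{0,1\}$ indicate that the packet of user $i$ arrives correctly. These indicators are independent across users and learning steps. The received fraction of the data is $M=\sum_ik_iC_i$. Each user takes one gradient step with learning rate $\eta/L$, where $0<\eta\le1$. The choice in \cite{chen} is $\eta=1$. Averaging the received models with weights $K_i$ gives
\begin{equation}\label{eq:update}
\bs g_{t+1}=\bs g_t-\frac1L\sum_{i=1}^UW_i\nabla F_i(\bs g_t),\qquad W_i=\frac{\eta C_i}{M},
\end{equation}
with fresh weights at each step. If $M=0$, the BS keeps its model, so all $W_i=0$. Dividing the losses by $L$, we take $L=1$ from now on.

The \emph{price of packet errors} $\rlr$ of a design is the smallest $\rho$ such that
\begin{equation}\label{eq:price}
\limsup_{t\to\infty}\E F(\bs g_t)\le\rho F^*
\end{equation}
for every regression task and every initial model. It is infinite if no such number exists. The price $\rcv\ge\rlr$ is defined in the same way over convex tasks. Our design problem is to minimize $\rlr$ over all feasible designs. This is the training loss minimization problem of \cite{chen}, for a BS that knows only $L$ and the sizes $K_i$ about the data.

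\section{Analysis of the Price of Packet Errors}
Let $M_i=k_i+\sum_{j\ne i}k_jC_j$ be the received fraction given that user $i$ succeeds. Define
\begin{equation}\label{eq:moments}
m_i=\E W_i=\eta p_i\E M_i^{-1},\qquad \gamma_i=\eta\,\frac{\E M_i^{-2}}{\E M_i^{-1}}\ge\eta,\qquad \kappa=\min_im_i(2-\gamma_i).
\end{equation}
Thus $\E W_i^2=m_i\gamma_i$, and $\gamma_i$ is the effective step size applied to the data of user $i$. The subscripts $\min$ and $\max$ denote extremes over the users. We call a design \emph{stable} if $p_{\min}>0$ and $\gamma_{\max}<2$.

\begin{lemma}\label{le:stable}
\emph{For a stable design and any convex task, the law of $\bs g_t$ converges in the quadratic Wasserstein distance to a stationary law that does not depend on $\bs g_0$, and $\E F(\bs g_t)$ converges to the stationary loss. For any other design, $\rlr=\infty$.}
\end{lemma}
\begin{proof}
We use the coupling argument known for constant-step SGD \cite{ddb}. Apply the same weights to two models $\bs g,\bs g'$. Put $\bs x=\bs g-\bs g'$ and $\bs v_i=\nabla F_i(\bs g)-\nabla F_i(\bs g')$, so that $\langle\bs v_i,\bs x\rangle\ge0$. Every partial sum of the $F_i$ is convex and $1$-smooth, and all nonzero weights are equal. Cocoercivity therefore gives $\|\sum_iW_i\bs v_i\|^2\le\sum_iW_i^2\langle\bs v_i,\bs x\rangle$. Hence,
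\begin{equation}\label{eq:contract}
\E\Big\|\bs x-\sum_iW_i\bs v_i\Big\|^2\le\|\bs x\|^2-\sum_im_i(2-\gamma_i)\langle\bs v_i,\bs x\rangle\le(1-\kappa\mu)\|\bs x\|^2 .
\end{equation}
The update is thus a contraction on laws with finite second moment. The first claim follows from the fixed point theorem and the quadratic growth of $F$.

Suppose next that $p_i=0$ or $\gamma_i\ge2$. Take $F_i(g)=g^2/2$ and set all other losses to zero. Then $F^*=0$, while $\E g_t^2=(1-m_i(2-\gamma_i))^tg_0^2\ge g_0^2$.
\end{proof}

Lemma \ref{le:stable} shows that a guarantee for arbitrary data requires serving every user. It also shows that the expected loss can grow exponentially when $p_i>0$ and $\gamma_i>2$.

We now bound the price of a stable design. For a probability vector $\bs\nu$ on the users, define
\begin{equation}\label{eq:BQ}
B(\bs\nu)=\frac{\sum_i\nu_im_i^2}{(\sum_i\nu_im_i)^2},\qquad
Q(\bs\nu)=\sum_i\nu_i\frac{\Var W_i}{m_i}-\frac{\Var(\sum_i\nu_iW_i)}{\sum_i\nu_im_i}.
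\end{equation}
The Cauchy--Schwarz inequality gives $B\ge1$ and $Q\ge0$. Note that $\Var W_i/m_i=\gamma_i-m_i$. Let $\bs\Sigma_{\bs\nu}$ be the covariance matrix of the $W_i$ with $\nu_i>0$, and let $\omega(\bs\nu)=\|\bs\Sigma_{\bs\nu}\|\,\nu_{\max}/\sum_i\nu_im_i$, with the spectral norm.

\begin{theorem}\label{th:finite}
\emph{Every stable design satisfies
\begin{equation}\label{eq:twosided}
\sup_{\bs\nu}B(\bs\nu)\left(1+\frac{Q(\bs\nu)}{\min\{2,\,2-\gamma_{\min}+\omega(\bs\nu)\}}\right)\le\rlr\le\sup_{\bs\nu}B(\bs\nu)\left(1+\frac{Q(\bs\nu)}{2-\gamma_{\max}}\right).
\end{equation}}
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

In Theorem \ref{th:finite}, $\nu_i$ is the share of user $i$ in the loss of the mean model. The factor $B$ accounts for the bias of that model, and $Q$ accounts for the fluctuations around it. The two sides differ only in one denominator, so they determine $\rlr-1$ within a factor of $2/(2-\gamma_{\max})$. Together with Lemma \ref{le:stable}, they show that $\rlr$ is finite if and only if the design is stable. The bounds meet in two regimes. The first is that of reliable links.

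\begin{proposition}\label{pr:small}
\emph{Fix $\eta$ and $k_1,\ldots,k_U$, and let $c_i=q_i/(1-k_i)^2$. As $q_{\max}\to0$,
\begin{equation}\label{eq:small}
\rlr=1+\frac{\eta}{2-\eta}\,\Phi+O(q_{\max}^2),
\end{equation}
where, with $(x)_+=\max\{x,0\}$ and $0/0=0$,
\begin{equation}\label{eq:Phi}
\Phi=\max_{\bs\nu}\sum_ic_i\nu_i(1-\nu_i)=\min_{\tau\ge0}\Big\{\tau+\sum_i\frac{(c_i-\tau)_+^2}{4c_i}\Big\}.
\end{equation}
Moreover, every design satisfies $\rlr\ge1+\eta q_{\max}/12$.}
\end{proposition}
\begin{proof}See Appendix B.\end{proof}

The first form in \eqref{eq:Phi} gives $c_{\max}/4\le\Phi\le c_{\max}$. Thus, a user with few samples is not discounted by its share $k_i$, as it is in \eqref{eq:chen}.

The second regime is that of many users. We call a sequence of networks with designs \emph{large} if
\[
k_{\max}\log(1/k_{\min})\to0\qquad\text{and}\qquad\sum_ik_ip_i\to\bar p>0,
\]
and we then put $\gamma=\eta/\bar p$. A number $s>0$ is a \emph{level} of the sequence if, for every $\delta>0$, the number of users with $|p_i-s|<\delta$ tends to infinity. A large sequence is \emph{regular} if $p_{\min}\to a$ and $p_{\max}\to b$, where $a$ and $b$ are levels. For example, equal data sizes and independent draws of the $p_i$ from a law with compact support in $(0,1)$ give a regular sequence almost surely.

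For $0<a\le b\le1$ and $0<\gamma<2$, define
\begin{equation}\label{eq:Psi}
\Psi(a,b,\gamma)=\frac{2-\gamma a}{2-\gamma}\;\mathcal K\!\left(\max\Big\{1,\ \frac ba-\frac{\gamma b}{2}\Big\}\right),\qquad\mathcal K(x)=\frac{(1+x)^2}{4x}.
\end{equation}
Set $\Psi=\infty$ for $\gamma\ge2$.

\begin{theorem}\label{th:large}
\emph{Along a regular sequence, $\rlr\to\Psi(a,b,\gamma)$. Along any large sequence with levels $a\le b$ and $a\le\bar p$, we have $\liminf\rlr\ge\Psi(a,b,\gamma)$. The function $\Psi$ is nonincreasing in $a$ and nondecreasing in $b$ and $\gamma$.}
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

Theorem \ref{th:large} reveals two phases. If $1/a-1/b\le\gamma/2$, the factor $\mathcal K$ equals one, and the bias due to unequal error rates adds nothing to the worst case. Beyond this boundary, bias and fluctuations compound. For $\eta=1$, the first phase includes all networks whose error rates are at most $1/3$. In terms of the limiting rates $q_{\max}=1-a$ and $\bar q=1-\bar p$, these networks have
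\begin{equation}\label{eq:headline}
\rlr\to1+\frac{q_{\max}}{1-2\bar q}.
\end{equation}
The objective $\bar q$ of \cite{chen} therefore measures the stability margin, while the leading term of the excess loss is set by the worst links.

We next turn to general convex losses.

\begin{theorem}\label{th:convex}
\emph{Let $\eta=1$. Every stable design satisfies $\rcv\le\E[M^{-1};M>0]/\kappa<\infty$. Along a regular sequence with $\bar p>1/2$,
\begin{equation}\label{eq:convex}
\frac{2-\gamma a}{2-a/b}\cdot\frac{b}{a(2-\gamma)}\le\liminf\rcv\le\limsup\rcv\le\frac{b}{a(2-\gamma)}.
\end{equation}
The two sides coincide when $\bar p=b$. In particular, a common error rate $q<1/2$ gives
\[
\lim\rcv=\lim\rlr=\frac{1-q}{1-2q}.
\]}
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

Hence, with equal error rates, linear regression is asymptotically the hardest convex task. When $\bar p<b$, we do not determine $\rcv$ exactly. The two sides of \eqref{eq:convex} then differ by
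\[
\frac{\gamma b-1}{(2-\gamma)(2-a/b)}\le\frac{\gamma(1-a)}{2-\gamma}.
\]
Since $(a/b)(2-a/b)\le1$, the left side of \eqref{eq:convex} exceeds one by at least $\gamma(1-a)/(2-\gamma)$. Thus, $\rcv-1$ is determined within a factor of two.

\section{Optimization of the Price}
Assume that some feasible matching $\sigma$ of users to RBs serves every user. Otherwise, all designs have infinite price by Lemma \ref{le:stable}. Below, all matchings serve every user.

To optimize large networks, we regard the given users and RBs as classes. The \emph{$N$-fold network} has $N$ copies of every user and every RB, with the same intervals $[\ell_{i,n},u_{i,n}]$. Repeating a design $\mathcal D$ of the original network $N$ times gives a regular sequence. By Theorem \ref{th:large}, its price tends to
\[
\Psi(\mathcal D)=\Psi(p_{\min},p_{\max},\gamma),\qquad\gamma=\eta\Big/\sum_ik_ip_i .
\]
Let $\Psi^*=\inf_{\mathcal D}\Psi(\mathcal D)$. We first describe the best powers, and then the best RB allocation.

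\subsection{Optimal Transmit Power}
\begin{proposition}\label{pr:power}
\emph{Fix a matching $\sigma$. To minimize $\Psi(\mathcal D)$, it suffices to consider feasible powers of the form
\begin{equation}\label{eq:cap}
p_i=\min\{u_{i,\sigma(i)},b\}
\end{equation}
with a common cap $b$. Full power is optimal if it gives $1/p_{\min}-1/p_{\max}\le\gamma/2$. A design with finite $\Psi$ and equal error rates is not optimal unless every user is at full power.}
\end{proposition}
\begin{proof}
Given feasible powers, apply \eqref{eq:cap} with $b=p_{\max}$. This keeps $p_{\max}$ and lowers no $p_i$, so $\Psi$ does not increase. Next, the first factor of \eqref{eq:Psi} equals $1+\gamma(1-p_{\min})/(2-\gamma)$, which is minimized by full power. Under the stated condition, full power also makes the second factor equal to its minimum value of one. Finally, if all $p_i$ are equal, raising one of them slightly preserves $p_{\min}$, keeps the second factor at one, and strictly decreases $\gamma$.
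\end{proof}

Proposition \ref{pr:power} places the optimum between the full-power rule of \cite{chen} and an equal-outage rule such as that of \cite{fedtoe}.

\subsection{Optimal Resource Block Allocation}
Call a matching \emph{admissible} for a window $[a,b]$ if each interval $[\ell_{i,\sigma(i)},u_{i,\sigma(i)}]$ meets $[a,b]$. Define
\begin{equation}\label{eq:V}
V(a,b)=\max_{\sigma\text{ admissible}}\ \sum_ik_i\min\{u_{i,\sigma(i)},b\}.
\end{equation}
This is the assignment problem of \cite{chen}, with the edges outside the window deleted and the remaining weights capped. A maximizer, combined with \eqref{eq:cap}, is a feasible design $\mathcal D(a,b)$ whose success probabilities lie in $[a,b]$. Therefore,
\begin{equation}\label{eq:window}
\Psi^*\le\Psi(\mathcal D(a,b))\le\Psi\big(a,b,\eta/V(a,b)\big).
\end{equation}
Algorithm 1 searches over windows. It uses an accuracy $0<\epsilon\le1$ and the smallest lower endpoint $\ell_{\min}$ of the intervals.

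\begin{algorithm}[t]\footnotesize
\caption{Windowed RB Allocation and Power Control}
\begin{algorithmic}[1]
\FOR{each $b=(1+\epsilon)^{-j}\ge\ell_{\min}$, $j=0,1,\ldots$}
\FOR{each $a$ of the form $\min\{u_{i,n},b\}$}
\STATE If $[a,b]$ has an admissible matching, solve \eqref{eq:V} by the Hungarian algorithm and form $\mathcal D(a,b)$.
\ENDFOR
\ENDFOR
\STATE Return a design $\widehat{\mathcal D}$ with the smallest $\Psi$ among those formed.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:design}
\emph{Let $\rho_N^*$ be the infimum of $\rlr$ over all designs of the $N$-fold network, including those that treat copies differently. Then $\rho_N^*\to\Psi^*$. Algorithm 1 achieves $\Psi(\widehat{\mathcal D})\le(1+\epsilon)\Psi^*$. If $\eta=1$ and $\Psi^*<4/3$, the single pass $b=1$ achieves $\Psi^*$ exactly.}
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

For a network of fixed size with reliable links, the second form in \eqref{eq:Phi} also leads to assignment problems. Define
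\[
c_{i,n}=\frac{1-u_{i,n}}{(1-k_i)^2},\qquad c^*=\min_\sigma\max_ic_{i,\sigma(i)}.
\]
For each $\tau=j\epsilon c^*/4$ with $j=0,\ldots,\lceil4/\epsilon\rceil$, find a matching that minimizes
\begin{equation}\label{eq:tau}
\tau+\sum_i\frac{(c_{i,\sigma(i)}-\tau)_+^2}{4c_{i,\sigma(i)}}.
\end{equation}
Keep the matching with the smallest value, and use full power.

\begin{proposition}\label{pr:fixed}
\emph{Fix $\eta$ and $k_1,\ldots,k_U$. Let $\widehat\rho$ be the regression price of this design, and let $\rho^*$ be the infimum over all feasible designs. As $c^*\to0$,
\[
\widehat\rho-1\le\big(1+\epsilon+O(c^*)\big)(\rho^*-1).
\]}
\end{proposition}
\begin{proof}
The function $\Phi$ is nondecreasing in each $c_i$. Its minimum $\Phi^*$ over designs is therefore attained at full power, and $c^*/4\le\Phi^*\le c^*$. The corresponding $\tau$ is at most $c^*$. Rounding it up to the grid increases \eqref{eq:tau} by at most $\epsilon c^*/4\le\epsilon\Phi^*$. The chosen design thus has $\Phi\le(1+\epsilon)\Phi^*$ and $q_{\max}\le4\Phi=O(c^*)$. By \eqref{eq:small},
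\[
\widehat\rho-1\le\frac{\eta}{2-\eta}(1+\epsilon)\Phi^*+O(c^{*2}).
\]
By the last claim of Proposition \ref{pr:small}, any design with price at most $\widehat\rho$ also has $q_{\max}=O(c^*)$. Hence, \eqref{eq:small} gives $\rho^*-1\ge\frac{\eta}{2-\eta}\Phi^*-O(c^{*2})$. The result follows because $\Phi^*\ge c^*/4$.
\end{proof}

\subsection{Implementation and Complexity}
Both methods use only the data sizes, the learning rate, and the link parameters. One run of the Hungarian algorithm takes $O(U^2R)$ operations. Algorithm 1 makes at most $UR$ runs for each of $O(1+\epsilon^{-1}\log(1/\ell_{\min}))$ caps. The method of Proposition \ref{pr:fixed} needs one bottleneck assignment and $O(1/\epsilon)$ runs. Stability can be checked without enumerating the error patterns, since
\[
\E M_i^{-l}=\int_0^\infty s^{l-1}e^{-sk_i}\prod_{j\ne i}\big(q_j+p_je^{-sk_j}\big)\,ds,\qquad l=1,2.
\]

\section{Numerical Examples and Analysis}
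The following examples evaluate our formulas at $\eta=1$. They are not simulations. They describe worst-case data, and a particular data set may incur a much smaller loss.

\subsection{Stability}
For $\eta=1$, the condition $\gamma_i<2$ reads $\E(M_i^{-1}-1)^2<1$. With two users, it becomes $q_2<(K_1/K_2)^2$ for $i=1$. If user 2 holds ten times as much data as user 1, an error rate above $1\%$ on its link can therefore make the expected loss diverge. In contrast, a large network with a common error rate of $10\%$ has a limiting price of $9/8$ over all convex tasks. At $40\%$, the price is $3$.

\subsection{RB Allocation and Power Control}
Consider two classes with data shares $0.95$ and $0.05$. Let their full-power error rates on two RBs be $(0.01,0.04)$ and $(0.08,0.30)$, respectively. Minimizing $\bar q$ gives the first RB to the first class. Then $\bar q=0.0245$, and \eqref{eq:headline} gives an excess loss of $31.5\%$. Algorithm 1 swaps the RBs. Although $\bar q$ rises to $0.042$, the excess loss falls to $8.7\%$.

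This gap is unbounded within the channel model of Section II. Suppose that the delay and energy budgets are slack at peak power $P_{\max}$. Then $u_{i,n}=\phi(m_0I_nd_i^2/P_{\max})$, where $\phi(x)=\E e^{-x/o_i}$ decreases strictly from one to zero. For $0<x<1$, choose the distances and interference powers so that
\[
\begin{pmatrix}u_{1,1}&u_{1,2}\\u_{2,1}&u_{2,2}\end{pmatrix}=\begin{pmatrix}\phi(x^3)&\phi(x)\\\phi(x)&\phi(1/x)\end{pmatrix}.
\]
This is possible because the matrix of arguments has rank one. Choose $k_1<1$ with $k_1\phi(x^3)>\phi(x)$. In every $N$-fold network, minimizing $\bar q$ then selects the diagonal matching. Its limiting price has $a=\phi(1/x)$ and $b=\phi(x^3)$, so it tends to infinity as $x\to0$. The other matching gives every user the success probability $\phi(x)$, and its limiting price tends to one.

Reducing power can also help. Take three classes with shares $(0.01,0.98,0.01)$ and full-power success probabilities $(0.2,0.7,0.99)$, and assume that the delay budget allows lower powers. Full power gives $\Psi\approx4.89$, whereas the cap $b=0.7$ gives $\Psi\approx4.07$. Equalizing the error rates makes the large network unstable.

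\section{Conclusion}
We have studied the factor by which packet errors can multiply the FL training loss. This factor is finite exactly when every user is served and every effective step size is below two. For linear regression, we have determined it for large regular networks and for reliable links, and we have minimized it over powers and RB allocations in both regimes. With equal error rates, the large-network formula holds for all nonnegative convex losses. The exact price for convex losses with general error rates remains open, as does the exact price for a fixed number of users at moderate error rates.

\section*{Appendix}
Throughout, a superscript $+$ denotes the value after one learning step.

\subsection{Proof of Theorem \ref{th:finite}}
We use a stationary energy balance, as in adaptive filtering \cite{sayed}, in an inverse-Hessian norm of the kind used for least squares SGD in \cite{jain}.

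Stack the data into $\bs X$ and $\bs y$, so that $\bs 0\prec\bs X^T\bs X\preceq\bs I$. Let $\bs g$ have the stationary law, and put
\[
\bs r=\bs X\bs g-\bs y,\qquad\bs z=\E\bs r,\qquad\bs x=\bs g-\E\bs g,\qquad\bs\delta=\bs r-\bs z=\bs X\bs x .
\]
Let $\bs W$ be the diagonal matrix with entry $W_i$ on the rows of user $i$. It is independent of $\bs g$. Write $\bs D=\E\bs W$ and $\bs H=\bs X^T\bs D\bs X\succ\bs0$. The update is $\bs x^+=\bs x-\bs X^T\bs W\bs r$, and taking expectations gives
\begin{equation}\label{eq:normal}
\bs X^T\bs D\bs z=\bs0 .
\end{equation}
Define $\bs\xi=\bs D^{-1/2}(\bs W\bs r-\bs D\bs z)$. By \eqref{eq:normal}, $\bs X^T\bs W\bs r=\bs X^T\bs D^{1/2}\bs\xi$, and the conditional mean of this vector given $\bs g$ is $\bs H\bs x$. Since $\E\,\bs x^T\bs H^{-1}\bs x$ is unchanged by one step, and $\|\bs\delta\|\le\|\bs x\|$,
\begin{equation}\label{eq:energy}
2\E\|\bs\delta\|^2\le2\E\|\bs x\|^2=\E\|\bs\Pi\bs\xi\|^2,\qquad\bs\Pi=\bs D^{1/2}\bs X\bs H^{-1}\bs X^T\bs D^{1/2}.
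\end{equation}
Here $\bs\Pi$ is the orthogonal projector onto the range of $\bs D^{1/2}\bs X$. Let $\bs z_i$ and $\bs\delta_i$ be the blocks of user $i$. As $\bs\delta$ is centered and independent of $\bs W$,
\begin{equation}\label{eq:xi}
\E\|\bs\xi\|^2=\sum_i\gamma_i\E\|\bs\delta_i\|^2+\sum_i(\gamma_i-m_i)\|\bs z_i\|^2 .
\end{equation}

If $\bs z=\bs0$, then \eqref{eq:energy}, \eqref{eq:xi}, and $\gamma_{\max}<2$ force $\bs\delta=\bs0$, so the stationary loss is zero. Otherwise, rescale $\bs y$ so that $\|\bs z\|=1$, and put $\nu_i=\|\bs z_i\|^2$. By \eqref{eq:normal}, $\bs\Pi$ annihilates $\bs D^{1/2}\bs z$. Hence,
\begin{equation}\label{eq:proj}
\|\bs\Pi\bs\xi\|^2\le\|\bs\xi\|^2-\frac{\langle\bs\xi,\bs D^{1/2}\bs z\rangle^2}{\sum_i\nu_im_i}.
\end{equation}
Equation \eqref{eq:normal} also gives $\bs z^T\bs D\bs\delta=0$, so
\[
\langle\bs\xi,\bs D^{1/2}\bs z\rangle=\sum_i(W_i-m_i)\nu_i+Z,\qquad Z=\sum_i(W_i-m_i)\langle\bs z_i,\bs\delta_i\rangle .
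\]
The two terms are uncorrelated because $\E[Z\mid\bs W]=0$. Combining \eqref{eq:energy}--\eqref{eq:proj}, we obtain
\begin{equation}\label{eq:key}
\sum_i(2-\gamma_i)\E\|\bs\delta_i\|^2+\frac{\E Z^2}{\sum_i\nu_im_i}\le Q(\bs\nu).
\end{equation}
Next, by \eqref{eq:normal}, the residual of every model has inner product $\bs z^T\bs D\bs z$ with $\bs D\bs z$. Therefore,
\begin{equation}\label{eq:Fstar}
2F^*\ge\frac{(\bs z^T\bs D\bs z)^2}{\|\bs D\bs z\|^2}=\frac1{B(\bs\nu)}.
\end{equation}
Since $2\E F(\bs g)=1+\E\|\bs\delta\|^2$, the upper bound follows from \eqref{eq:key} and \eqref{eq:Fstar}.

For the lower bound, fix $\bs\nu$ and set $z_i=\sqrt{\nu_i}$. Let the columns of $\bs X\in\mathbb R^{U\times(U-1)}$ be an orthonormal basis of $(\bs D\bs z)^\perp$, and let $\bs y=-\bs z$. Give row $i$ to user $i$. This is realized by $K_i$ identical, suitably scaled samples. The stationary mean solves $\bs X^T\bs D(\bs X\E\bs g+\bs z)=\bs0$, so $\E\bs g=\bs0$ and $\E\bs r=\bs z$.

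Now $\bs X^T\bs X=\bs I$, and the range of $\bs X$ has codimension one. Thus, \eqref{eq:energy}, \eqref{eq:proj}, \eqref{eq:key}, and \eqref{eq:Fstar} are all equalities. Conditioning on $\bs\delta$ gives the first bound below, and the Cauchy--Schwarz inequality gives the second:
\[
\frac{\E Z^2}{\sum_i\nu_im_i}\le\omega(\bs\nu)\,\E\|\bs\delta\|^2,\qquad
\frac{\E Z^2}{\sum_i\nu_im_i}\le\sum_i(\gamma_i-m_i)\E\delta_i^2 .
\]
Equality in \eqref{eq:key} then yields $Q(\bs\nu)\le\min\{2,2-\gamma_{\min}+\omega(\bs\nu)\}\,\E\|\bs\delta\|^2$. As $\E F(\bs g)/F^*=B(\bs\nu)(1+\E\|\bs\delta\|^2)$, the lower bound follows. \qed

\subsection{Proof of Proposition \ref{pr:small}}
Write $q=q_{\max}$. All estimates below are uniform in $\bs\nu$. If no packet is lost, every weight is $\eta$. Only packet $j$ is lost with probability $q_j+O(q^2)$, in which case $W_j=0$ and the other weights equal $\eta/(1-k_j)$. The remaining patterns have probability $O(q^2)$. Hence $m_i=\eta+O(q)$, $\gamma_i=\eta+O(q)$, and the covariance matrix of the weights is
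\[
\sum_jq_j\bs s_j\bs s_j^T+O(q^2),\qquad\bs s_j=\frac{\eta(\bs1-\bs e_j)}{1-k_j}-\eta\bs1 ,
\]
where $\bs e_j$ is the $j$th unit vector. Under $\bs\nu$, the coordinates of $\bs s_j$ have variance $\eta^2\nu_j(1-\nu_j)/(1-k_j)^2$. Substituting in \eqref{eq:BQ} gives
\[
Q(\bs\nu)=\eta\sum_jc_j\nu_j(1-\nu_j)+O(q^2),\qquad B(\bs\nu)=1+O(q^2),\qquad\omega(\bs\nu)=O(q).
\]
Theorem \ref{th:finite} now proves \eqref{eq:small} with the first form of $\Phi$.

Each summand in that form increases up to $\nu_i=1/2$ and decreases afterwards. Since $U\ge2$, relaxing $\sum_i\nu_i=1$ to $\sum_i\nu_i\le1$ does not change the maximum. The second form follows from Lagrange duality for this concave program, because $\max_{\nu\ge0}\{c\nu(1-\nu)-\tau\nu\}=(c-\tau)_+^2/(4c)$.

For the last claim, we may assume that the design is stable. Choose $i$ with $q_i=q$, any $j\ne i$, and $\nu_i=\nu_j=1/2$. If $m_j>2m_i$, then $B(\bs\nu)>10/9$, which suffices. Otherwise, \eqref{eq:BQ} gives
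\[
Q(\bs\nu)=\frac{m_im_j}{2(m_i+m_j)}\,\E\Big(\frac{W_i}{m_i}-\frac{W_j}{m_j}\Big)^2
\ge\frac{m_i\,q\,\E[W_j^2\mid C_i=0]}{2m_j(m_i+m_j)}\ge\frac{q\gamma_j}{6}\ge\frac{\eta q}{6}.
\]
Here we used that losing packet $i$ cannot decrease $W_j$. The lower bound in \eqref{eq:twosided} is at least $1+Q(\bs\nu)/2$, which proves the claim. \qed

\subsection{Proof of Theorem \ref{th:large}}
We first show that, for $\gamma<2$,
\begin{equation}\label{eq:G}
\Psi(a,b,\gamma)=\max_YG(Y),\qquad G(Y)=\frac{\E Y^2}{(\E Y)^2}\left(1+\frac{\gamma(1-\E Y)}{2-\gamma}\right),
\end{equation}
where $Y$ ranges over random variables with values in $[a,b]$. Put $s=\E Y^2/\E Y\in[a,b]$ and $b'=b(1-\gamma a/2)$. From $(Y-a)(b-Y)\ge0$ we get $1/\E Y\le(a+b-s)/(ab)$. Therefore,
\[
G(Y)=\frac{s\,(2/\E Y-\gamma)}{2-\gamma}\le\frac{2s(a+b'-s)}{ab(2-\gamma)}.
\]
Equality holds if $Y\in\{a,b\}$, and such variables realize every $s\in[a,b]$. The right side is largest at $s=\max\{a,(a+b')/2\}$, where it equals \eqref{eq:Psi}. This proves \eqref{eq:G}, which implies the monotonicity claims.

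Next, consider a large sequence. Hoeffding's inequality gives $\Pr(|M_i-\E M_i|>\delta)\le2e^{-2\delta^2/k_{\max}}$, which is $o(k_{\min}^2)$ for fixed $\delta>0$. Also, $M_i\ge k_{\min}$ and $\E M_i\to\bar p$ uniformly in $i$. It follows that
\begin{equation}\label{eq:conc}
\max_i\E\big|(\eta/M_i)^l-\gamma^l\big|\to0,\qquad l=1,2.
\end{equation}
In consequence, uniformly in $i$,
\begin{equation}\label{eq:limits}
m_i=(\gamma+o(1))p_i,\qquad\gamma_i\to\gamma,\qquad\E(W_i-\gamma C_i)^2\to0 .
\end{equation}

For the upper bound, let the sequence be regular with $\gamma<2$. Its designs are eventually stable. Drop the negative term of $Q$ in \eqref{eq:twosided}. By \eqref{eq:limits}, the resulting expression is $G(Y)+o(1)$, uniformly in $\bs\nu$, where $Y=p_i$ with probability $\nu_i$. Then \eqref{eq:G} and the continuity of $\Psi$ give $\limsup\rlr\le\Psi(a,b,\gamma)$.

For the lower bound, unstable designs have infinite price, so we may assume that the designs are stable. Then $\gamma\le2$. Fix an integer $n$ and a variable $Y$ that equals $a$ with probability $\alpha$ and $b$ otherwise. Since $a$ and $b$ are levels, we can choose $n$ users with $p_i\to a$ and $n$ other users with $p_i\to b$. Give them $\nu_i=\alpha/n$ and $\nu_i=(1-\alpha)/n$, respectively.

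By \eqref{eq:limits}, $\bs\Sigma_{\bs\nu}$ tends to a diagonal matrix with entries at most $\gamma^2/4$. Thus, $\omega(\bs\nu)$ and the subtracted term of $Q(\bs\nu)$ are both at most $\gamma/(4an)+o(1)$. Theorem \ref{th:finite} gives
\[
\liminf\rlr\ge\frac{\E Y^2}{(\E Y)^2}\left(1+\frac{\big(\gamma(1-\E Y)-\gamma/(4an)\big)_+}{2-\gamma+\gamma/(4an)}\right).
\]
Let $n\to\infty$. If $\gamma<2$, the right side tends to $G(Y)$, and we choose $Y$ to maximize it. If $\gamma=2$, then $a\le\bar p\le1/2$, and $Y=a$ makes the right side diverge. A regular sequence has $a\le\bar p$, so this bound applies to it as well. \qed

\subsection{Proof of Theorem \ref{th:convex}}
Fix a model $\bs g$, and put $\bs x=\bs g-\bs g^*$ and $\bs v_i=\nabla F_i(\bs g)$. For a set $S$ of users, write $F_S=\sum_{i\in S}F_i$ and $\bs v_S=\sum_{i\in S}\bs v_i$. We use two inequalities:
\begin{align}
\|\bs v_S\|^2&\le2F_S(\bs g),\label{eq:A}\\
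\langle\bs v_S,\bs x\rangle&\ge F_S(\bs g)-F^*+\tfrac12\|\bs v_S\|^2.\label{eq:B}
\end{align}
The first follows from $0\le F_S(\bs g-\bs v_S)\le F_S(\bs g)-\frac12\|\bs v_S\|^2$. The second adapts to partial sums an inequality for convex functions with a quadratic upper bound \cite{goujaud}. To prove it, put $\bs g'=\bs g^*+\bs v_S$ and rearrange
\[
F_S(\bs g)+\langle\bs v_S,\bs g'-\bs g\rangle\le F_S(\bs g')\le F(\bs g')\le F^*+\tfrac12\|\bs v_S\|^2 .
\]

\emph{1) Finiteness:} Let $S$ be the set of received packets. Put $\beta=1/M\ge1$ if $S$ is nonempty, and $\beta=0$ otherwise. Then $\bs x^+=\bs x-\beta\bs v_S$. Applying \eqref{eq:B} and then \eqref{eq:A},
\[
\|\bs x^+\|^2-\|\bs x\|^2\le2\beta\big(F^*-F_S(\bs g)\big)+\beta(\beta-1)\|\bs v_S\|^2\le2\beta F^*-2\beta(2-\beta)F_S(\bs g).
\]
The conditional mean of $\beta(2-\beta)F_S(\bs g)$ is $\sum_im_i(2-\gamma_i)F_i(\bs g)\ge\kappa F(\bs g)$. Under the stationary law, the left side has mean zero. Hence $\kappa\,\E F(\bs g)\le F^*\,\E\beta$.

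\emph{2) Upper bound in \eqref{eq:convex}:} Put $b_0=p_{\max}$ and $\gamma_0=\min_im_i/p_i$. Then $b_0\to b$ and $\gamma_0\to\gamma$, and $\gamma b\ge1$. Every $o(1)$ term below depends only on the network. Let $\widetilde F=\sum_ip_iF_i$, and let $T$ contain each user $i$ independently with probability $p_i/b_0$. For fixed $\bs g$, define
\[
J=b_0\E\|\bs v_T\|^2,\qquad J_0=\sum_ip_i\|\bs v_i\|^2 .
\]
Expanding the squares gives $\E\|\bs v_S\|^2=b_0J+(1-b_0)J_0$. By \eqref{eq:A}, both $J$ and $J_0$ are at most $2\widetilde F(\bs g)$. Averaging \eqref{eq:B} over $T$ gives
\[
\sum_ip_i\langle\bs v_i,\bs x\rangle\ge\widetilde F(\bs g)-b_0F^*+J/2 .
\]
Moreover, $0\le m_i-\gamma_0p_i=o(1)$, and convexity gives $\langle\bs v_i,\bs x\rangle\ge-F_i(\bs g^*)$. These facts give the first inequality below, while \eqref{eq:A} and \eqref{eq:conc} give the second:
\[
\sum_im_i\langle\bs v_i,\bs x\rangle\ge\gamma_0\sum_ip_i\langle\bs v_i,\bs x\rangle-o(1)F^*,\qquad
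\E\big[\beta^2\|\bs v_S\|^2\big]\le\gamma_0^2\E\|\bs v_S\|^2+o(1)F(\bs g).
\]
Combining these estimates and using $\gamma_0b_0\ge1-o(1)$, we obtain
\begin{align*}
\E\|\bs x^+\|^2-\|\bs x\|^2
&\le\gamma_0\big[2b_0F^*-2\widetilde F(\bs g)+(\gamma_0b_0-1)J+\gamma_0(1-b_0)J_0\big]+o(1)F(\bs g)\\
&\le2\gamma_0\big[b_0F^*-(2-\gamma_0)\widetilde F(\bs g)\big]+o(1)F(\bs g).
\end{align*}
Now average over the stationary law and use $\widetilde F\ge p_{\min}F$. This gives $\limsup\rcv\le b/(a(2-\gamma))$.

\emph{3) Lower bound in \eqref{eq:convex}:} We first use users $0,1,\ldots,n$ with ideal weights $W_i=\gamma C_i$, where $p_0=b$ and $p_1=\cdots=p_n=a$. The contraction \eqref{eq:contract} holds for these weights. So does the upper bound just proved, with no $o(1)$ terms.

Put $\theta=a/b$ and fix $\delta>0$. Let $\psi\ge0$ be smooth and convex, with bounded first and second derivatives, such that $\psi(s)=\theta(1+\delta-s)$ for $s\le1$. Smoothing $\theta(1+\delta-s)_+$ near its corner gives such a function. For $\bs g\in\mathbb R^n$ and $\varepsilon>0$, define
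\[
\bs e=\bs1/\sqrt n,\qquad\bs P=\bs I-\bs e\bs e^T,\qquad\bs r=(\bs P+\varepsilon\bs e\bs e^T)\bs g,\qquad s=\bs e^T\bs r .
\]
Take $F_0=\psi(s)$ and $F_i=r_i^2/2$ for $1\le i\le n$. The Hessian of $F$ is $\bs P+\varepsilon^2(1+\psi''(s))\bs e\bs e^T$, so this is a convex task for small $\varepsilon$. Its minimum is attained at $\bs r=\theta\bs e$, and $F^*=\theta(1+\delta)-\theta^2/2$.

With $\bs W=\operatorname{diag}(W_1,\ldots,W_n)$ and $\chi=\bs e^T\bs W\bs r+W_0\psi'(s)$, the update reads
\[
s^+=s-\varepsilon^2\chi,\qquad\bs P\bs r^+=(1-\gamma a)\bs P\bs r-\bs P(\bs W-\gamma a\bs I)\bs r .
\]
The conditional mean of $\chi$ is $\gamma(as+b\psi'(s))$. This function vanishes at $s=1$ and has slope at least $\gamma a$. Stationarity of $\E(s-1)^2$ therefore gives $2\gamma a\,\E(s-1)^2\le\varepsilon^2\E\chi^2$. By the upper bound, $\E\|\bs r\|^2\le2\E F$ is bounded independently of $\varepsilon$, and hence so is $\E\chi^2$. Thus $\E s^2\to1$ as $\varepsilon\to0$.

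Similarly, stationarity of $\E\|\bs P\bs r\|^2$ gives
\[
(2-\gamma a)\,\E\|\bs P\bs r\|^2=\gamma(1-a)(1-1/n)\,\E\|\bs r\|^2 .
\]
Since $\|\bs P\bs r\|^2=\|\bs r\|^2-s^2$, we conclude that
\[
\frac{\E F}{F^*}\ge\frac{\E\|\bs r\|^2}{2F^*}=\frac{(2-\gamma a)\,\E s^2}{\big(2-\gamma+\gamma(1-a)/n\big)\,\theta\,(2+2\delta-\theta)}.
\]
Letting $\varepsilon\to0$, and then $\delta\to0$ and $n\to\infty$, gives the left side of \eqref{eq:convex}.

It remains to transfer each fixed task of this form to the regular sequence. Assign its losses to $n$ users with $p_i\to a$ and to one other user with $p_i\to b$, and set all other losses to zero. By \eqref{eq:limits}, the true weights of these users can be coupled with the ideal weights so that the mean-square difference tends to zero.

Let $\mathcal P_U$ and $\mathcal P$ be the true and ideal transition kernels, with stationary laws $\pi_U$ and $\pi$. By \eqref{eq:contract}, for large $U$ the kernel $\mathcal P_U$ contracts the quadratic Wasserstein distance $\mathcal W$ by a fixed factor $\alpha<1$. Hence,
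\[
\mathcal W(\pi_U,\pi)\le\frac{\mathcal W(\pi\mathcal P_U,\pi\mathcal P)}{1-\alpha}\to0,
\]
because the gradients are square integrable under $\pi$. The true stationary losses therefore converge to the ideal one, which proves the lower bound. The last assertions of the theorem follow by substituting $\gamma b=1$ in \eqref{eq:convex}, and $a=b=1-q=1/\gamma$ in \eqref{eq:Psi} and \eqref{eq:convex}. \qed

\subsection{Proof of Theorem \ref{th:design}}
Repeating designs of the original network gives $\limsup\rho_N^*\le\Psi^*$. For the converse, suppose that $\liminf\rho_N^*$ is finite, and choose designs along a subsequence whose prices tend to this value. We may assume that they serve every user.

Place mass $1/N$ on the triple (user class, RB class, success probability) of each user. Along a further subsequence, these measures converge weakly to a measure $\Lambda$. Let $a$ and $b$ be the smallest and largest points in the support of its last marginal. The subsequence is large, both $a$ and $b$ are levels, and $\bar p=\int k_ip\,d\Lambda\ge a\ge\ell_{\min}>0$.

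Let $\Lambda_{i,n}$ be the mass of the pair $(i,n)$. This matrix has row sums equal to one and column sums at most one. Its entry $(i,n)$ vanishes unless $[\ell_{i,n},u_{i,n}]$ meets $[a,b]$. By the Birkhoff--von Neumann theorem, it is a convex combination of admissible matchings. Therefore,
\[
\bar p\le\sum_{i,n}\Lambda_{i,n}k_i\min\{u_{i,n},b\}\le V(a,b).
\]
Theorem \ref{th:large} and \eqref{eq:window} now give $\liminf\rho_N^*\ge\Psi(a,b,\eta/V(a,b))\ge\Psi^*$.

To analyze Algorithm 1, take any design $\mathcal D$ with finite $\Psi$, with matching $\sigma$ and parameters $p_{\min},p_{\max},\gamma$. Let $b\ge p_{\max}$ be a grid point, and put $a=\min_i\min\{u_{i,\sigma(i)},b\}\ge p_{\min}$. The algorithm examines this window. The matching $\sigma$ is admissible for it, and $V(a,b)\ge\sum_ik_ip_i$. By \eqref{eq:window} and monotonicity,
\begin{equation}\label{eq:round}
\Psi(\mathcal D(a,b))\le\Psi(p_{\min},b,\gamma).
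\end{equation}
The smallest such grid point satisfies $b\le(1+\epsilon)p_{\max}$. Since $\mathcal K(x)/x$ is decreasing, the right side of \eqref{eq:round} is then at most $(1+\epsilon)\Psi(\mathcal D)$. Taking the infimum over $\mathcal D$ proves the approximation guarantee.

Finally, let $\eta=1$ and $\Psi(\mathcal D)<4/3$. As $\gamma\ge1$, we have $\Psi(\mathcal D)\ge2-p_{\min}$, so $p_{\min}>2/3$. The factor $\mathcal K$ in $\Psi(p_{\min},b,\gamma)$ then equals one for every $b\le1$. With $b=1$, the right side of \eqref{eq:round} is exactly $\Psi(\mathcal D)$. Taking the infimum proves the last claim. \qed

\end{document}
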